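# Exact Finite-Sample Minimax Estimation of a Density at a Point Under Overshoot and Undershoot Probabilities

Claude

*Autonomous unpublished manuscript*

This article treats estimation of $f(0)$ when the density $f$ is bounded by $a$ on a ball $U$ about 0 with $a|U|\le\frac12$. On $U$ the density satisfies a Hölder condition of order at most 1, or a Taylor remainder condition of order at most 2. Performance is measured by the worst-case probabilities of overshooting and undershooting by more than a tolerance, rather than by squared error. When the tolerance is a specified affine function of the level being estimated, an explicit modification of the kernel estimator minimizes the sum of the two error probabilities among all estimators. It does so at all levels simultaneously and for every sample size. The minimax risk for this tolerance is also found exactly. For a constant tolerance, simultaneous optimality holds up to an explicit, exponentially small remainder. If the constant tolerance is small enough, a shifted and truncated kernel estimator with a logarithmic kernel is exactly minimax at every sample size for which the minimax risk is at most a prescribed $\alpha_0<\frac12$.

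KEY WORDS: Confidence limits; Density estimation; Kernel estimator; Least favorable pair.

## 1. INTRODUCTION

### 1.1 Overview

Brown and Farrell (1990) asked how much can be gained over a kernel estimator, at a fixed sample size, in estimating a Lipschitz density at a point. For squared error they bracketed the answer numerically. This article shows that the same problem has an exact solution under the criterion that Huber (1968) used for a location parameter: the probabilities of being too high, and of being too low, by more than a stated tolerance.

In the Lipschitz case the solution is easy to describe. Let $b$ be the Lipschitz constant, and let $K_h(x)=h^{-1}(1-|x|/h)^+$. The ordinary kernel estimator is the root $\xi$ of $\sum_i(K_h(X_i)/\xi-1)=0$. Consider instead the root of

$$\sum_{i=1}^n\operatorname{artanh}\left[bh^2\left(\frac{K_h(X_i)}{\xi}-1\right)\right]=0. \tag{1.1}$$

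Any estimator can be used to decide whether $f(0)$ lies above or below a level $\xi$. Count a wrong decision as an error when $f(0)$ is at least $bh(1-h\xi)$ away from $\xi$. Under the constraints of Section 2, the root of (1.1) minimizes the sum of the two worst-case error probabilities among all estimators. This is true for every $n$, and for all levels at once (Theorem 2.1).

There are three further results.

- For the same tolerance and every $n$, Theorem 2.2 determines all attainable pairs of maximal overshoot and undershoot probabilities, and hence the minimax risk.
- For a constant tolerance and every $n$, Theorem 2.3 gives optimality at all levels up to an explicit remainder, which is at most $e^{-n/8}$ and usually far smaller.
- For a sufficiently small constant tolerance, Theorem 2.4 shows that a shifted and truncated kernel estimator is exactly minimax whenever the minimax risk is at most a prescribed $\alpha_0<\frac12$.

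The results hold in any dimension, for Hölder classes of order at most 1 and Taylor remainder classes of order at most 2. They do not determine the minimax squared error risk, and they do not cover higher smoothness.

### 1.2 Earlier Bounds

For squared error, Sacks and Ylvisaker (1981) found the asymptotically best kernels. Sacks and Strawderman (1982) showed in a related problem that nonlinear estimators do strictly better. Donoho and Liu (1991b) bounded the asymptotic gain. Polyanskiy and Wu (2019) bounded it at every $n$, for general convex classes under mild conditions, by the factor $(1+\sqrt e)^2\approx7$.

For error probabilities, Juditsky and Nemirovski (2009) studied discrete, Poisson, and Gaussian observations. They showed that affine estimators give intervals of confidence $1-\varepsilon$ whose length is within a factor $2\log(2/\varepsilon)/\log(1/(4\varepsilon))$ of the shortest possible. Their estimators, like the one in Theorem 2.4, are built from a log likelihood ratio. Korostelev (1996) and Puhalskii and Spokoiny (1998) studied optimality of the exponential rate of the error probability.

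With Gaussian errors of known variance, the modulus of continuity method of Donoho (1994) leads to exactly optimal one-sided intervals (Armstrong and Kolesár 2018). For density estimation that theory gives only a limiting statement. We know of no earlier exact finite-sample minimax result for the density classes considered here.

### 1.3 Least Favorable Pairs

Brown and Farrell applied the Cramér–Rao inequality to a family $\{f_\theta\}$, their (2.5). It is formed by adding a triangle to a uniform density of height $\xi$, or subtracting one, and rescaling the uniform part to preserve total mass.

The starting point here is that $f_{-\theta}$ and $f_\theta$ form a least favorable pair in the sense of Huber and Strassen (1973). For a single testing problem this is an instance of the band model of Kassam (1981), and the short proof is included. What matters for estimation is the behavior of these pairs when $\theta$ is fixed and $\xi$ varies, which reverses the roles of the two parameters in Brown and Farrell's argument.

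### 1.4 From Tests to Estimators

Optimal tests at different levels come from one estimator only if their rejection regions are nested. Huber (1968) obtained nesting from translation invariance, which is not available here. Donoho and Liu (1991a) combined tests by a binary search, at the cost of a constant factor.

Two properties of the pairs replace invariance. Their likelihood ratio is monotone in $\xi$ at every sample point, and the pair at a higher level is an exact randomization of the pair at a lower level. Both properties depend on the rescaling of the uniform part, which also produces the factor $1-h\xi$ in the tolerance. Removing that factor requires the additional arguments of Sections 2.5 and 2.6.

## 2. MAIN RESULTS

### 2.1 Constraints

Let $X_1,\ldots,X_n$ be a random sample from a density $f$ on $\mathbf R^d$. Write $|A|$ for the Lebesgue measure of a set $A$. Fix $a,b>0$ and a ball $U$ centered at 0, and assume throughout that

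$$a|U|\le\tfrac12. \tag{2.1}$$

Let $\mathfrak F$ be either of the following classes of densities satisfying $f\le a$ on $U$.

- The Hölder class, for $0<\beta\le1$: $|f(x)-f(y)|\le b|x-y|^\beta$ for $x,y\in U$.
- The Taylor remainder class, for $0<\beta\le2$: $|f(x)-f(0)-\ell_f(x)|\le b|x|^\beta$ for $x\in U$, with some linear function $\ell_f$.

Brown and Farrell's class is the first of these, with $d=\beta=1$ and $U=[-\frac18,\frac18]$. Condition (2.1) then reads $a\le2$, which includes all their numerical cases.

Put $\omega(x)=b|x|^\beta$ on $U$ and $\omega=\infty$ elsewhere. In both classes the even part $\bar f(x)=(f(x)+f(-x))/2$ satisfies

$$|\bar f(x)-f(0)|\le\omega(x). \tag{2.2}$$

Estimators and tests may be randomized.

### 2.2 The Least Favorable Pairs

For $0<\theta\le a$ define

$$w=(\theta-\omega)^+,\qquad W=\{w>0\},\qquad m=\int w.$$

Fix a density $g_*$ that vanishes on $U$ and is positive elsewhere. For $0<\xi\le a$ let $g_\xi=\xi1_U+(1-\xi|U|)g_*$, and put

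$$y_\xi=\frac w\xi-m,\qquad f_\xi^\pm=g_\xi(1\pm y_\xi)=(1\mp m)g_\xi\pm w,\qquad c(\xi)=\theta-m\xi. \tag{2.3}$$

Since $m\le\theta|U|$, condition (2.1) gives

$$m\le\tfrac12,\qquad m\xi\le\theta/2\le c(\xi). \tag{2.4}$$

Let $P_\xi^\pm$ be the law of the sample under $f_\xi^\pm$. The log likelihood ratio of $P_\xi^+$ to $P_\xi^-$ is $2\Psi(\xi)$, where

$$\Psi(\xi)=\sum_{i=1}^n\operatorname{artanh}y_\xi(X_i). \tag{2.5}$$

This is increasing in each $w(X_i)$.

*Lemma 2.1.* Suppose that $c(\xi)\le\xi\le a-c(\xi)$. Then $f_\xi^\pm\in\mathfrak F$ and $f_\xi^\pm(0)=\xi\pm c(\xi)$. If $\varphi$ is a bounded, coordinatewise nondecreasing function of $w(X_1),\ldots,w(X_n)$, then for $f\in\mathfrak F$,

$$
\begin{aligned}
E_f\varphi&\le E_{f_\xi^-}\varphi&&\text{if } f(0)\le\xi-c(\xi),\\
E_f\varphi&\ge E_{f_\xi^+}\varphi&&\text{if } f(0)\ge\xi+c(\xi).
\end{aligned}
$$

*Proof.* Both functions integrate to 1 and are positive off $U$. On $U$ they equal $\xi\pm(w-m\xi)$, and $|w-m\xi|\le c(\xi)$ by (2.4). Hence they lie between 0 and $a$ there. They inherit the smoothness condition from $w$.

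On $W$ we have $f_\xi^-=\xi-c(\xi)+\omega$. If $f(0)\le\xi-c(\xi)$, then (2.2) gives $\bar f\le f_\xi^-$ on $W$. For $u\ge0$ the set $\{w>u\}$ is a symmetric subset of $W$, so its probability under $f$ is at most its probability under $f_\xi^-$. Thus the independent variables $w(X_i)$ are stochastically smaller under $f$, and the first inequality follows. The second follows in the same way from $f_\xi^+=\xi+c(\xi)-\omega$ on $W$. ∎

### 2.3 An Estimator That Is Optimal at Every Level

Fix $0<\theta\le a/2$. The levels allowed by Lemma 2.1 form the nondegenerate interval $[\xi_0,\xi_1]$, where

$$\xi_0=\frac{\theta}{1+m},\qquad \xi_1=\frac{a-\theta}{1-m}.$$

The worst-case errors of an estimator $\delta$ at level $\xi$ are

$$
\begin{aligned}
e^-(\delta,\xi)&=\sup\{P_f(\delta>\xi):f\in\mathfrak F,\ f(0)\le\xi-c(\xi)\},\\
e^+(\delta,\xi)&=\sup\{P_f(\delta\le\xi):f\in\mathfrak F,\ f(0)\ge\xi+c(\xi)\}.
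\end{aligned}\tag{2.6}
$$

Outside $[\xi_0,\xi_1]$ one of these two sets of densities is empty.

Let $\kappa=(1-m)/(1+m)$. For a weight $\lambda>\kappa^n$ define

$$\delta_\lambda=\inf\{\xi>\xi_0:2\Psi(\xi)\le\log\lambda\}, \tag{2.7}$$

using formula (2.5) for all $\xi>\xi_0$. This estimator is nonrandomized and does not depend on $a$. It is finite because $2\Psi(\xi)\to n\log\kappa$ as $\xi\to\infty$.

*Theorem 2.1.* Assume (2.1), $0<\theta\le a/2$, and $\lambda>\kappa^n$. For every $n\ge1$, every estimator $\delta$, and every $\xi\in(\xi_0,\xi_1]$,

$$
\begin{aligned}
\lambda e^-(\delta,\xi)+e^+(\delta,\xi)&\ge\lambda e^-(\delta_\lambda,\xi)+e^+(\delta_\lambda,\xi)\\
&=\int\min(\lambda\,dP_\xi^-,dP_\xi^+).
\end{aligned}\tag{2.8}
$$

If $\delta$ gives equality for all such $\xi$, then $\delta$ and $\delta_\lambda$ agree almost everywhere after truncation to $[\xi_0,\xi_1]$.

*Proof.* The densities $f_\xi^\pm$ occur in the suprema (2.6). Hence the left side of (2.8) is at least $\lambda P_\xi^-(\delta>\xi)+P_\xi^+(\delta\le\xi)$. By the Neyman–Pearson lemma this is at least the integral, and the region $\{2\Psi(\xi)>\log\lambda\}$ attains that value.

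For every sample, $\Psi$ is continuous and nonincreasing on $(\xi_0,\infty)$. Therefore

$$\{\delta_\lambda>\xi\}=\{2\Psi(\xi)>\log\lambda\}\qquad\text{for all }\xi>\xi_0.$$

The indicator of this event is nondecreasing in each $w(X_i)$. By Lemma 2.1, the suprema (2.6) for $\delta_\lambda$ are attained at $f_\xi^\pm$. This proves (2.8).

Since $\lambda>\kappa^n$, a tie $2\Psi(\xi)=\log\lambda$ requires an observation in $W$, where $w(X)$ has a continuous distribution. Ties thus have probability 0. As $f_\xi^\pm>0$, the optimal region is unique almost everywhere. Applying this to all rational $\xi$ proves the last assertion. ∎

For $\lambda=1$ the optimal value has a simple bound. Using $\min(p,q)\le\sqrt{pq}$ and $\sqrt{1-y^2}\le1-y^2/2$,

$$\int\min(dP_\xi^-,dP_\xi^+)\le\exp\left\{-\frac n2\left(\frac1\xi\int w^2-m^2\right)\right\}.$$

*Remark 2.1.* Let $\hat f_K$ be the ordinary kernel estimator with kernel $K=w/m$. For $d=1$ and small $\theta$, this kernel is triangular when $\beta=1$ and is the Epanechnikov kernel when $\beta=2$. With $\beta=1$ and $\theta=bh$, the equation $\Psi=0$ is (1.1).

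Suppose that $\delta_1>\theta$, and put $r=\max(m,\theta/\delta_1)$. Then $\Psi(\delta_1)=0$, and the inequality $|\operatorname{artanh}y-y|\le|y|^3/(3(1-y^2))$ gives

$$|\delta_1-\hat f_K|\le\frac{r^2}{3(1-r^2)}(\delta_1+\hat f_K).$$

Exact optimality therefore needs only a correction of order $\theta^2$ to the familiar estimator, as long as the estimate stays away from 0.

### 2.4 The Minimax Risk

Associate with $\delta$ the limits $\delta\pm c(\delta)$, where $c(\xi)=\theta-m\xi$ for all real $\xi$. The maximal overshoot and undershoot probabilities are

$$R^-(\delta)=\sup_{f\in\mathfrak F}P_f\big(f(0)<\delta-c(\delta)\big),\qquad R^+(\delta)=\sup_{f\in\mathfrak F}P_f\big(f(0)>\delta+c(\delta)\big).$$

Let $\alpha_n=\alpha_n(\theta)$ be the smallest possible value of the larger error probability in testing $P_{\xi_1}^-$ against $P_{\xi_1}^+$.

*Theorem 2.2.* Assume (2.1) and $0<\theta\le a/2$, and let $n\ge1$. An estimator with $R^-\le\alpha'$ and $R^+\le\alpha''$ exists if and only if some test of $P_{\xi_1}^-$ against $P_{\xi_1}^+$ has error probabilities at most $\alpha'$ and $\alpha''$. In particular,

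$$\min_\delta\max\{R^-(\delta),R^+(\delta)\}=\alpha_n.$$

If also $a\le2c(\xi_0)+2c(\xi_1)$, then

$$\min_\delta\sup_{f\in\mathfrak F}P_f\big(|\delta-f(0)|>c(\delta)\big)=\alpha_n.$$

*Proof.* The functions $s(\xi)=\xi-c(\xi)$ and $t(\xi)=\xi+c(\xi)$ are strictly increasing, with $s(\xi_0)=0$ and $t(\xi_1)=a$. For any $\delta$ and $\xi_0\le\xi<\xi_1$,

$$R^-(\delta)\ge P_\xi^-(\delta\ge\xi_1),\qquad R^+(\delta)\ge P_{\xi_1}^+(\delta<\xi_1). \tag{2.9}$$

As $\xi\uparrow\xi_1$, $P_\xi^-\to P_{\xi_1}^-$ in total variation. This proves necessity.

For sufficiency, take a Neyman–Pearson test $\varphi$ with errors at most $\alpha'$ and $\alpha''$. It is a nondecreasing function of $w(X_1),\ldots,w(X_n)$. We transport it to the other levels.

First, the pair at level $\xi$ is at least as informative as the pair at $\xi_1$. Replace an observation outside $W$ by a uniform point of $W$ with probability

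$$\frac{(\xi_1-\xi)|W|}{1-\xi|W|}.$$

Under $f_\xi^\pm$ the mass outside $W$ is $(1\mp m)(1-\xi|W|)$. The density on $W$ thus becomes $f_\xi^\pm+(1\mp m)(\xi_1-\xi)=f_{\xi_1}^\pm$. Consequently, the size and power of any test based on one value $w(X)$ at level $\xi_1$ can be reproduced at level $\xi$.

This randomization is not monotone in $w(X)$, so we replace it by a quantile transformation, as in Lehmann (1988). Let $G_\xi$ be the distribution function of $w(X)$ under $f_\xi^-$. It is nonincreasing in $\xi$. With independent uniform variables $V_0,\ldots,V_n$ on $(0,1)$, set

$$D_i(\xi)=(1-V_i)\,G_\xi\big(w(X_i)-\big)+V_i\,G_\xi\big(w(X_i)\big),\qquad Y_i(\xi)=G_{\xi_1}^{-1}(D_i(\xi)).$$

Then $Y_i(\xi)$ is nondecreasing in $w(X_i)$ and nonincreasing in $\xi$.

Under $f_\xi^-$, $D_i(\xi)$ is uniform, so $Y_i(\xi)$ has distribution $G_{\xi_1}$. The event $\{Y_i(\xi)>u\}=\{D_i(\xi)>G_{\xi_1}(u)\}$ is a most powerful test of $f_\xi^-$ against $f_\xi^+$ of size $1-G_{\xi_1}(u)$. By the comparison just made, its power is at least that of $\{w(X)>u\}$ at level $\xi_1$. Hence $Y_i(\xi)$ under $f_\xi^+$ is stochastically at least as large as $w(X)$ under $f_{\xi_1}^+$.

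Reject at level $\xi$ when $V_0\le\varphi(Y_1(\xi),\ldots,Y_n(\xi))$. By Lemma 2.1, rejection has probability at most $\alpha'$ whenever $f(0)\le s(\xi)$. Acceptance has probability at most $\alpha''$ whenever $f(0)\ge t(\xi)$. Moreover, rejection at one level implies rejection at all lower levels.

Let $\delta$ be the supremum of the rejected levels in $[\xi_0,\xi_1]$, or $\xi_0$ if there are none. If $f(0)<s(\delta)$, then $s^{-1}(f(0))$ is a rejected level in $[\xi_0,\xi_1]$. If $f(0)>t(\delta)$, then $t^{-1}(f(0))$ is an accepted level in that interval. Thus $R^-(\delta)\le\alpha'$ and $R^+(\delta)\le\alpha''$.

Finally, this estimator can overshoot only if $f(0)<a-2c(\xi_1)$, and can undershoot only if $f(0)>2c(\xi_0)$. Under the last hypothesis of the theorem, no $f$ admits both errors. ∎

*Remark 2.2.* The proofs of (2.8) and Theorem 2.2 use only (2.2), the bound $f(0)\le a$, and membership of the pairs in the class. Any densities $g_\xi$ that equal $\xi$ on $W$ and are $L^1$-continuous in $\xi$ will do, provided $\xi_1|W|<1$. For example, trapezoidal $g_\xi$ give both results for densities on the line that are bounded by $a$ and globally Lipschitz with constant $b\ge3a^2$.

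### 2.5 Constant Tolerance: All Sample Sizes

Now fix $0<c<a/2$, and use $c(\xi)\equiv c$ in (2.6). As a function of $\theta$, $m$ is increasing with slope at most $|U|$. By (2.1), for each $\xi\in[c,a-c]$ the equation

$$\theta-m(\theta)\xi=c$$

has a unique solution $\theta_\xi\in[c,2c]$. This solution is increasing and Lipschitz in $\xi$. Write $m_\xi=m(\theta_\xi)$, and form $f_\xi^\pm$, $P_\xi^\pm$, and $\Psi(\xi)$ with $\theta=\theta_\xi$. Then

$$y_\xi(x)=\max\{(c-\omega(x))/\xi,\,-m_\xi\}.$$

Let $\tilde\delta=\inf\{\xi\in(c,a-c]:\Psi(\xi)\le0\}$, with $\tilde\delta=a$ if this set is empty. Let $\bar m$ and $\bar W$ be the values of $m$ and $W$ at $\xi=a-c$. Put

$$r_n=P\big(B>n(1-\bar m^2)\big),\qquad B\sim\text{Binomial}(n,a|\bar W|).$$

*Theorem 2.3.* Assume (2.1) and $0<c<a/2$. For every $n\ge1$, every estimator $\delta$, and every $\xi\in(c,a-c]$,

$$e^-(\tilde\delta,\xi)+e^+(\tilde\delta,\xi)\le e^-(\delta,\xi)+e^+(\delta,\xi)+r_n.$$

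Here $r_n\le e^{-n/8}$. If $n\bar m^2\le1$, then $r_n=(a|\bar W|)^n$.

*Proof.* By Lemma 2.1 and the Neyman–Pearson lemma, the region $\{\Psi(\xi)>0\}$ minimizes the sum of the worst-case errors at level $\xi$. It remains to compare this region with $\{\tilde\delta>\xi\}$.

Each term $\xi\operatorname{artanh}y_\xi(X_i)$ is locally Lipschitz in $\xi$. Where $y_\xi(X_i)=-m_\xi$, its derivative is almost everywhere at most $-m_\xi$. Elsewhere its derivative is

$$\operatorname{artanh}y-\frac y{1-y^2},\qquad y=y_\xi(X_i).$$

This is nonpositive for $y\ge0$. For $-\frac12\le y<0$ it is at most $|y|^3$, because its ratio to $|y|^3$ increases with $|y|$ and is less than 1 at $|y|=\frac12$. So it is always at most $m_\xi^3$.

If $N_0$ observations lie outside $\bar W$, it follows that

$$\frac d{d\xi}\{\xi\Psi(\xi)\}\le m_\xi(n\bar m^2-N_0)\qquad\text{a.e.}$$

Thus $\xi\Psi(\xi)$ is nonincreasing when $N_0\ge n\bar m^2$. Therefore

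$$\{\tilde\delta>\xi\}\subset\{\Psi(\xi)>0\},\qquad \{\tilde\delta\le\xi\}\subset\{\Psi(\xi)\le0\}\cup\{N_0<n\bar m^2\}.$$

The last event has probability at most $r_n$, since $f\le a$ on $\bar W$. Hoeffding's inequality gives $r_n\le e^{-n/8}$, because $\bar m\le\frac12$ and $a|\bar W|\le\frac12$. If $n\bar m^2\le1$, the event defining $r_n$ is $B=n$. ∎

In Brown and Farrell's class with $a=1$, $n=30$, and $c=.2$, the remainder is at most $4^{-30}<10^{-18}$.

### 2.6 Constant Tolerance: Kernel Estimators

Huber's criterion for a constant tolerance $c$ is

$$H_c(\delta)=\sup_{f\in\mathfrak F}\max\{P_f(\delta>f(0)+c),\,P_f(\delta<f(0)-c)\}.$$

Return to the notation of Section 2.4, and take $c=c(\xi_1)=(\theta-ma)/(1-m)$, so that $\xi_1=a-c$. As $\theta\to0$ we have $c\sim\theta$, and every sufficiently small $c$ arises in this way. The argument at (2.9) gives, for every $n$ and $\delta$,

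$$H_c(\delta)\ge\alpha_n. \tag{2.10}$$

Define a kernel and its estimator by

$$K^*(x)=\frac{\operatorname{artanh}y_{\xi_1}(x)+\operatorname{artanh}m}{\int(\operatorname{artanh}y_{\xi_1}+\operatorname{artanh}m)},\qquad \hat f=\frac1n\sum_{i=1}^nK^*(X_i).$$

The kernel $K^*$ is a probability density supported on $W$, and it does not depend on $n$.

*Theorem 2.4.* Assume (2.1), and let $0<\alpha_0<\frac12$. There is a $\theta_0>0$, depending only on $\alpha_0$ and $\mathfrak F$, such that the following holds for every $\theta\le\theta_0$ and every $n$ with $\alpha_n\le\alpha_0$. There is a number $\tau$ with

$$P_{\xi_1}^-(\hat f>\tau)=P_{\xi_1}^+(\hat f\le\tau)=\alpha_n. \tag{2.11}$$

The estimator $\delta^*$ obtained by truncating $\hat f+\xi_1-\tau$ to $[c,a-c]$ is exactly minimax:

$$H_c(\delta^*)=\inf_\delta H_c(\delta)=\alpha_n.$$

The proof is in the Appendix. It does not give a numerical value for $\theta_0$. By (2.10), the condition on $n$ holds whenever any estimator achieves $H_c\le\alpha_0$.

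*Remark 2.3.* Some condition on $n$ is needed. For $n=1$, the minimax test for a pair rejects on $W$ and randomizes elsewhere, and both its errors equal $(1-m)/2$. Since $m_\xi$ in Section 2.5 is strictly increasing, lower levels are then harder than the top level, and the minimax risk exceeds $\alpha_1$.

The same estimator is close to minimax for the two-sided error probability at the usual confidence levels. Let $\Phi$ be the standard normal distribution function, and put $z_n=\Phi^{-1}(1-\alpha_n)$.

*Corollary 2.1.* As $\theta\to0$, uniformly over $n$ with $\alpha_n\le\alpha_0$,

$$\frac{\sup_{f\in\mathfrak F}P_f(|\delta^*-f(0)|>c)}{\inf_\delta\sup_{f\in\mathfrak F}P_f(|\delta-f(0)|>c)}\le1+\frac{\Phi(-(1+d/\beta)z_n)}{\alpha_n}+o(1). \tag{2.12}$$

### 2.7 Description of the Table

Table 1 lists the right side of (2.12), without the $o(1)$ term, rounded to three decimals. Its entries are limiting bounds for small tolerances, unlike the exact statements above. The middle row includes Brown and Farrell's problem. There, in this limit and at 95% confidence, no estimator can reduce the maximal noncoverage probability of $\delta^*\pm c$ by more than about one part in a hundred.

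*Table 1. Limiting Bounds on the Ratio in (2.12)*

| $d/\beta$ | $\alpha_n=.10$ | $\alpha_n=.05$ | $\alpha_n=.01$ |
|---|---|---|---|
| $1/2$ | 1.273 | 1.136 | 1.024 |
| $1$ | 1.052 | 1.010 | 1.000 |
| $2$ | 1.001 | 1.000 | 1.000 |

## APPENDIX: MONOTONICITY OF THE TAIL PROBABILITIES

A normal approximation cannot prove Theorem 2.4, because levels near the top leave arbitrarily little room for error. We instead determine the sign of the derivative of each error probability with respect to the level.

It suffices to work along an arbitrary sequence of pairs $(\theta,n)$ with $\theta\to0$ and $\alpha_n\le\alpha_0$, passing to subsequences as needed. Write $f^\pm=f_{\xi_1}^\pm$, $P^\pm=P_{\xi_1}^\pm$, and

$$q=d/\beta\ge\tfrac12,\qquad v=|W|\to0,\qquad N=nv,\qquad\zeta=\theta\sqrt N.$$

For small $\theta$, the variable $r=\omega(x)/\theta$ has law $\nu(dr)=qr^{q-1}dr$ on $(0,1)$ when $x$ is uniform on $W$. Regard radial functions on $W$ as functions of $r$, and put $k=vK^*$. Then $\int k\,d\nu=1$, and

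$$k\to k_0(r)=(1+q)(1-r)\quad\text{in }C^2[0,1].$$

The statistic $S=N\hat f$ is the sum of $k$ over the observations in $W$. Set

$$\chi=\int(1-r)k_0\,d\nu=\frac2{2+q},\qquad \sigma^2=a\int k_0^2\,d\nu.$$

Since $m=o(\theta)$, the means of $\hat f$ under $f^\pm$ are

$$\mu_\pm=\xi_1\pm(\chi+o(1))\theta. \tag{A.1}$$

*Lemma A.1.* There are constants $\zeta_0,C>0$ such that eventually $\zeta\ge\zeta_0$ and $\alpha_n\ge\frac14e^{-C\zeta^2}$. In particular $N\to\infty$. Eventually (2.11) has a solution, and every solution satisfies $\tau=\xi_1+o(\theta)$.

*Proof.* The affinity $\varrho=\int\sqrt{f^+f^-}$ satisfies

$$\varrho\ge1-\int g_{\xi_1}y_{\xi_1}^2\ge1-v\theta^2/\xi_1.$$

The standard bound on total variation gives $1-2\alpha_n\le(1-\varrho^{2n})^{1/2}$. This yields both of the first assertions.

Under either $f^+$ or $f^-$, for fixed real $u$,

$$
\begin{aligned}
\log E\,e^{u\theta(S-N\mu_\pm)}&=n\log\left(1+v\int(e^{u\theta k}-1)f^\pm d\nu\right)-Nu\theta\mu_\pm\\
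&=\zeta^2\{\sigma^2u^2/2+o(1)\}.
\end{aligned}
$$

If $\zeta\to\zeta_\infty<\infty$, then $(\hat f-\mu_\pm)/\theta$ converges to the normal law with mean 0 and variance $\sigma^2/\zeta_\infty^2$. If $\zeta\to\infty$, the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, theorem 2.3.6) shows that each of its tails beyond a fixed $x>0$ has probability

$$\exp\{-\zeta^2(x^2/(2\sigma^2)+o(1))\}. \tag{A.2}$$

In either case, (A.1) shows that for fixed $\epsilon\in(0,\chi)$ the function $P^-(\hat f>\tau)-P^+(\hat f\le\tau)$ is eventually positive at $\tau=\xi_1-\epsilon\theta$ and negative at $\tau=\xi_1+\epsilon\theta$. It is nonincreasing, and it is continuous for $\tau>0$. It therefore has a zero, and all its zeros lie between these points. A likelihood ratio test with equal errors is minimax, so their common value is $\alpha_n$. ∎

Fix $\varepsilon\in(0,1)$. For $0\le\eta\le(1-\varepsilon)a$, let $P^{\pm,\eta}$ refer to sampling from any law with density $f^\pm-\eta$ on $W$. For small $\theta$ this density is at least $\varepsilon a/2$. Put

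$$A_-(\eta)=P^{-,\eta}(\hat f>\tau-\eta),\qquad A_+(\eta)=P^{+,\eta}(\hat f\le\tau-\eta).$$

*Lemma A.2.* Eventually $A_-'(\eta)<0$ and $A_+'(\eta)<0$ throughout $[0,(1-\varepsilon)a]$.

*Proof.* We treat $A_\mp$, with upper and lower signs corresponding. All estimates are uniform in $\eta$, and constants may depend on $\varepsilon$. Define

$$F(z)=\int e^{zk}(f^\mp-\eta)\,d\nu,\qquad F_1(z)=\int e^{zk}d\nu,$$

$$p=1-vF(0),\qquad M(z)=p+vF(z),\qquad x=N(\tau-\eta).$$

Thus $Ee^{zS}=M(z)^n$ and $\partial_\eta M=-v(F_1-1)$.

*Step 1: The saddlepoint.* Choose a real $\gamma$ with $nM'(\gamma)/M(\gamma)=x$, that is, $F'(\gamma)/M(\gamma)=\tau-\eta$. At 0 the left side of the last equation is $\mu_\mp-\eta$. Near 0 its derivative is bounded away from 0 and infinity. By (A.1) and Lemma A.1,

$$\pm\gamma>0,\qquad|\gamma|\asymp\theta,\qquad|\gamma|\sqrt N\ge C^{-1}. \tag{A.3}$$

For $z=\gamma+iu$ write

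$$M(z)^ne^{-zx}=Q\,\phi(u),\qquad Q=M(\gamma)^ne^{-\gamma x}=e^{O(\theta N)}.$$

Taylor expansion of $\log M$ at $\gamma$ gives, for a sufficiently small fixed $u_0$ and $|u|\le u_0$,

$$\log\phi(u)=-N\sigma_\eta^2u^2/2+O(N|u|^3),\qquad|\phi(u)|\le e^{-Nu^2/C}. \tag{A.4}$$

Here $\sigma_\eta$ is bounded away from 0 and infinity.

*Step 2: Inversion.* Let $J$ count the observations in $W$, and put

$$T(z)=E[e^{zS};J\ge3]=\sum_{j\ge3}\binom njp^{n-j}(vF(z))^j.$$

Since $x\ge N\varepsilon a/2\to\infty$, eventually $J\le2$ implies $S<x$. Laplace inversion gives $A_-=I$ and $A_+=P(J\le2)-I$, where

$$I=\frac1{2\pi}\int_{-\infty}^{\infty}T(z)e^{-zx}\,\frac{du}z. \tag{A.5}$$

On this line,

$$|F(z)|+|F_1(z)|\le C(1+|u|)^{-1/2}.$$

Indeed, for $|u|\ge1$ the part $r<1/|u|$ contributes $O(|u|^{-q})$. Integration by parts bounds the rest by $O(|u|^{-\min(1,q)})$, since $k'$ is bounded away from 0 and $k''$ is bounded.

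Also, $F(z)/F(0)$ converges, uniformly for bounded $u$, to $\int e^{iuk_0}d\nu$. This limit has modulus less than 1 for $u\ne0$. Together these facts give a constant $\iota>0$ with $p+v|F(z)|\le e^{-\iota v}$ for $|u|\ge u_0$.

For $y\ge0$, the sum $\sum_{j\ge3}\binom njp^{n-j}y^j$ and its derivatives in $y$ and in $p$ are bounded, respectively, by

$$n^3y^3(p+y)^{n-3},\qquad n^3y^2(p+y)^{n-3},\qquad n^4y^3(p+y)^{n-4}.$$

Since $\partial_\eta p=v$ and $\partial_\eta F=-F_1$, it follows that

$$|T(z)|+|\partial_\eta T(z)|\le CN^4e^{-\iota N}(1+|u|)^{-3/2},\qquad|u|\ge u_0.$$

We may therefore differentiate (A.5) under the integral sign, holding the contour fixed.

For $|u|\le u_0$, the difference $M^n-T$ and its $\eta$ derivative are $O(N^3e^{-\iota N})$. So is $\partial_\eta P(J\le2)$. Moreover, $|e^{-zx}|=e^{O(\theta N)}$ and $|z|^{-1}\le C\sqrt N$. Hence

$$A_\mp'(\eta)=\pm\frac{NQ}{2\pi}\int_{-u_0}^{u_0}\phi(u)D(\gamma+iu)\,du+O(e^{-\iota N/2}), \tag{A.6}$$

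where

$$D(z)=1-\frac{F_1(z)-1}{zM(z)}.$$

*Step 3: The sign.* Because $\int k\,d\nu=1$,

$$D(z)=-D_1z+O(|z|^2),\qquad D_1=\tfrac12\int k^2d\nu-vF'(0)\to\tfrac12\int k_0^2\,d\nu>0.$$

By (A.4), with integrals over $[-u_0,u_0]$,

$$\int\phi=\frac{\sqrt{2\pi}+o(1)}{\sigma_\eta\sqrt N},\qquad\int u\phi=O(N^{-3/2}),\qquad\int u^2|\phi|=O(N^{-3/2}).$$

The middle estimate uses the cancellation of the Gaussian term by symmetry. The integral in (A.6) is thus

$$N^{-1/2}\left\{-\frac{\sqrt{2\pi}\,D_1}{\sigma_\eta}\,\gamma\,(1+o(1))+O(\gamma^2+N^{-1})\right\}.$$

By (A.3), $\gamma^2+N^{-1}=o(|\gamma|)$. The main term of (A.6) is therefore negative. Its magnitude is of order $Q|\gamma|\sqrt N\ge e^{-o(N)}$, which dominates the remainder. ∎

*Proof of Theorem 2.4.* By (2.10), it suffices to bound both error probabilities of $\delta^*$ by $\alpha_n$.

Overshooting is possible only if $\eta=a-2c-f(0)>0$. It then implies $\hat f>\tau-\eta$, and (2.2) gives $\bar f\le f^--\eta$ on $W$. For undershooting put $\eta=a-f(0)\ge0$. That error implies $\hat f<\tau-\eta$, and $\bar f\ge f^+-\eta$ on $W$.

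Suppose first that $\eta>(1-\varepsilon)a$. In both cases $f(0)<\varepsilon a$, so $\operatorname{var}S\le CN\varepsilon$ once $\theta\le\varepsilon$. By (A.1) and Lemma A.1, the error requires $S$ to deviate from its mean by at least $N\chi\theta/2$. The summands of $S$ are bounded, so Bernstein's inequality bounds the error probability by $\exp\{-\zeta^2/(C'\varepsilon)\}$, with $C'$ independent of $\varepsilon$. Choose $\varepsilon$ so small that this is below the lower bound for $\alpha_n$ in Lemma A.1 for all $\zeta\ge\zeta_0$.

If $\eta\le(1-\varepsilon)a$, the stochastic comparison in the proof of Lemma 2.1 bounds the error probability by $A_-(\eta)$ or $A_+(\eta)$. By Lemma A.2 these are at most $A_\mp(0)=\alpha_n$. ∎

*Proof of Corollary 2.1.* The denominator in (2.12) is at least $\alpha_n$. Truncation creates no errors. Uniformly over $\mathfrak F$, the untruncated estimator has absolute bias at most $(1-\chi+o(1))\theta$ and variance at most $(\sigma^2+o(1))/N$.

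Suppose that $\zeta$ has a finite limit. Then $z_n=\chi\zeta/\sigma+o(1)$, and $\alpha_n$ is bounded away from 0. Along any sequence of densities, pass to a subsequence on which $N\operatorname{var}\hat f$ converges. If the limit is 0, the error probability tends to 0 by Chebyshev's inequality. Otherwise the central limit theorem applies. The limiting error probability increases with the absolute bias and with the variance, so the numerator is at most

$$\Phi(-\chi\zeta/\sigma)+\Phi(-(2-\chi)\zeta/\sigma)+o(1).$$

Since $(2-\chi)/\chi=1+d/\beta$, this gives (2.12).

Suppose instead that $\zeta\to\infty$. The error in the direction opposite to the bias requires a deviation of at least $c\sim\theta$ from the mean. By Bernstein's inequality its probability is at most $\exp\{-(1+o(1))\zeta^2/(2\sigma^2)\}$. This is $o(\alpha_n)$, because (A.2) gives $\alpha_n=\exp\{-(\chi^2+o(1))\zeta^2/(2\sigma^2)\}$ and $\chi<1$. The other error has probability at most $\alpha_n$ by Theorem 2.4. ∎

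## REFERENCES

Armstrong, T. B., and Kolesár, M. (2018), "Optimal Inference in a Class of Regression Models," *Econometrica*, 86, 655–683.

Brown, L. D., and Farrell, R. H. (1990), "A Lower Bound for the Risk in Estimating the Value of a Probability Density," *Journal of the American Statistical Association*, 85, 1147–1153.

Dembo, A., and Zeitouni, O. (1998), *Large Deviations Techniques and Applications* (2nd ed.), New York: Springer.

Donoho, D. L. (1994), "Statistical Estimation and Optimal Recovery," *The Annals of Statistics*, 22, 238–270.

Donoho, D. L., and Liu, R. C. (1991a), "Geometrizing Rates of Convergence, II," *The Annals of Statistics*, 19, 633–667.

——— (1991b), "Geometrizing Rates of Convergence, III," *The Annals of Statistics*, 19, 668–701.

Huber, P. J. (1968), "Robust Confidence Limits," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 10, 269–278.

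Huber, P. J., and Strassen, V. (1973), "Minimax Tests and the Neyman–Pearson Lemma for Capacities," *The Annals of Statistics*, 1, 251–263.

Juditsky, A. B., and Nemirovski, A. S. (2009), "Nonparametric Estimation by Convex Programming," *The Annals of Statistics*, 37, 2278–2300.

Kassam, S. A. (1981), "Robust Hypothesis Testing for Bounded Classes of Probability Densities," *IEEE Transactions on Information Theory*, 27, 242–247.

Korostelev, A. (1996), "A Minimaxity Criterion in Nonparametric Regression Based on Large-Deviations Probabilities," *The Annals of Statistics*, 24, 1075–1083.

Lehmann, E. L. (1988), "Comparing Location Experiments," *The Annals of Statistics*, 16, 521–533.

Polyanskiy, Y., and Wu, Y. (2019), "Dualizing Le Cam's Method for Functional Estimation, With Applications to Estimating the Unseens," arXiv:1902.05616.

Puhalskii, A., and Spokoiny, V. (1998), "On Large-Deviation Efficiency in Statistical Inference," *Bernoulli*, 4, 203–272.

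Sacks, J., and Strawderman, W. (1982), "Improvements on Linear Minimax Estimates," in *Statistical Decision Theory and Related Topics III* (vol. 2), eds. S. S. Gupta and J. O. Berger, New York: Academic Press, pp. 287–304.

Sacks, J., and Ylvisaker, D. (1981), "Asymptotically Optimum Kernels for Density Estimation at a Point," *The Annals of Statistics*, 9, 334–346.
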